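\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Vp}{\mathcal{V}_T^{\mathrm{prop}}}
\newcommand{\Vi}{\mathcal{V}_T^{\mathrm{improp}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\title{For a Fixed Base Measure, Smoothed Online Learning is\\ a Fourth Root Harder than Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smoothed online learning, an adaptive adversary draws each context from a distribution with density at most $1/\sigma$ relative to a base measure $\mu$. Measured by distribution-free complexities such as VC dimension, this problem is within logarithmic factors of statistical learning. We ask whether the same holds for each fixed class and base measure, when the benchmark is the hardest i.i.d.\ problem available to the adversary. It does not, and we determine the gap. If every $\sigma$-smooth distribution has Rademacher complexity at most $b\in[1,T]$ on $T$ samples, then the minimax regret can be as large as
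\[
b\cdot\min\{1/\sigma,\ T,\ T^2/b^2\}^{1/4},
\]
and for no class is it larger, up to logarithmic factors. The lower bound holds for all learners, regardless of computation, and comes from monotone disjunctions under a product measure. The upper bound needs no assumption on entropy or on the rate of convergence. Finally, some logarithmic factor is necessary: the best comparison constant that does not depend on the horizon is $\Theta(\sigma^{-1/2})$.
\end{abstract}

\section{Introduction}

Guarantees in statistical learning come in two forms. Distribution-free guarantees depend on a combinatorial dimension of the function class. Distribution-dependent guarantees depend on its Rademacher complexity under the law of the data, and they can be far smaller: a class of enormous dimension may be easy to learn under every distribution one expects to meet.

Guarantees of the first form survive the passage to smoothed online learning, in which each context is drawn from an adaptively chosen distribution of density at most $1/\sigma$ with respect to a base measure $\mu$. Haghtalab, Roughgarden and Shetty \cite{HRS} proved this for VC classes, and Block, Dagan, Golowich and Rakhlin \cite{BDGR} for real-valued classes. In both cases the regret exceeds the distribution-free i.i.d.\ rate by logarithmic factors only.

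The base measure is part of the model, so one would also like a guarantee of the second form. The first candidate is the Rademacher complexity under $\mu$. It is ruled out by \cite[Proposition 8]{BDGR}, which exhibits a gap polynomial in $1/\sigma$. However, the adversary in that example is itself i.i.d.: it moves to a different smooth distribution and stays there. The example compares two statistical problems and leaves the cost of adaptivity undetermined. This suggests the following question.
\begin{quote}
\emph{Fix the class and the base measure, and let $B_T$ be the largest Rademacher complexity on $T$ samples over all smooth distributions. How much larger than $B_T$ can the smoothed online regret be?}
\end{quote}
To our knowledge, the best available upper bound on the ratio was $\widetilde O(1/\sigma)$, which follows from the relaxation in \cite{BDGR}, and no lower bound beyond logarithmic factors was known. Our contributions, collected in Table \ref{tab}, are as follows.
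\begin{itemize}
\item In Section \ref{sec:value} we bound the ratio, for every class, by $\min\{1/\sigma,T,T^2/B_T^2\}^{1/4}$ times logarithmic factors, provided $B_T\ge1$ (Theorem \ref{thm:upper}).
\item In Section \ref{sec:relax} we record two bounds without logarithmic factors (Proposition \ref{prop:relax}). They come from a variant of known oracle-efficient algorithms.
\item In Section \ref{sec:lower} we match Theorem \ref{thm:upper} for all values of $\sigma$, $T$ and the complexity (Theorem \ref{thm:lower}). In particular, one finite binary class has complexity $O(\sqrt T)$ under every smooth distribution but regret $\Omega(\sigma^{-1/4}\sqrt T)$. We then show that the ratio reaches $\sigma^{-1/2}$ at exponentially long horizons (Theorem \ref{thm:long}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Regime & Worst ratio of regret to $B_T$ & Upper bound & Lower bound\\
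\midrule
All classes, $B_T\asymp b\in[1,T]$ & $\widetilde\Theta(\min\{1/\sigma,T,T^2/b^2\}^{1/4})$ & Theorem \ref{thm:upper} & Theorem \ref{thm:lower}\\
Fixed class, $T\to\infty$, rates $\sqrt T$ & $\Theta(\sigma^{-1/4})$ & Proposition \ref{prop:relax} & Theorem \ref{thm:lower}\\
Supremum over classes and horizons & $\Theta(\sigma^{-1/2})$ & Proposition \ref{prop:relax} & Theorem \ref{thm:long}\\
\bottomrule
\end{tabular}
\caption{The cost of adaptivity under the absolute loss. The first row hides powers of $\log(eT/\sigma)$. The second compares the upper limits of regret$/\sqrt T$ and $B_T/\sqrt T$.}
\label{tab}
\end{table}

Appendix \ref{app:related} covers related work and the origins of our techniques.

\section{Problem Setup and Notation}

We write $a\lesssim a'$ if $a\le Ca'$ for a universal constant $C$. The symbols $\ep_1,\ep_2,\dots$ denote independent uniform signs.

\subsection{Smoothed Online Learning}
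Let $\mu$ be a probability measure on $\X$ and let $\sigma\in(0,1]$. A distribution $p$ is \emph{smooth} if $dp/d\mu\le1/\sigma$. Let $\F$ be a class of measurable functions $\X\to[-1,1]$, taken to be countable to avoid questions of measurability. The loss $\ell:[-1,1]^2\to[0,1]$ is convex and $L$-Lipschitz in its first argument. By the \emph{absolute loss} we mean $|\hat y-y|/2$.

In round $t\le T$, the adversary uses the history to choose a smooth distribution $p_t$, draws $x_t\sim p_t$, and picks any label $y_t$. The learner, who knows $\mu$ and $\sigma$, predicts $\hat y_t$ and then sees $y_t$. An improper learner may choose $\hat y_t$ after seeing $x_t$. A proper learner commits to $\hat f_t\in\F$ beforehand and predicts $\hat f_t(x_t)$.

\subsection{Minimax value}
The regret is $\sum_t\ell(\hat y_t,y_t)-\inf_{f\in\F}\sum_t\ell(f(x_t),y_t)$. Its minimax expectations for the two kinds of learner are $\Vi\le\Vp$, as in \cite{BDGR}. Under the absolute loss, the labels $y_t=\ep_t$ give every learner expected loss $1/2$ per round. Hence, for any smooth strategy that chooses $p_t$ from $(x_s,\ep_s)_{s<t}$,
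\begin{equation}\label{eq:labels}
\Vi\ge\frac12\,\E\sup_{f\in\F}\sum_{t=1}^T\ep_tf(x_t).
\end{equation}

\subsection{Statistical complexities}
Define
\[
\R(x_{1:n})=\E_\ep\sup_{f\in\F}\sum_{i=1}^n\ep_if(x_i),\qquad
B_n=\sup_{p\text{ smooth}}\ \E_{x_{1:n}\sim p^{\otimes n}}\R(x_{1:n}).
\]
Deleting points cannot increase $\R$, by Jensen's inequality, and $B_n$ is nondecreasing and subadditive in $n$. On i.i.d.\ data with any smooth marginal, empirical risk minimization (ERM) has expected excess risk at most $2LB_T/T$. Conversely, by \eqref{eq:labels}, i.i.d.\ adversaries already force regret $B_T/2$.

A set $\{x_1,\dots,x_d\}$ is \emph{shattered at scale $\eta$} if there are numbers $s_i$ such that, for each sign vector $e$, some $f\in\F$ has $e_i(f(x_i)-s_i)\ge\eta/2$ for all $i$. A sample containing such a set has $\R\ge d\eta/2$.

\section{Minimax Value}\label{sec:value}

For $1\le b\le T$, put
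\[
\rho=\min\{1/\sigma,\ T,\ T^2/b^2\}^{1/4},\qquad \Lambda=\log(eT/\sigma).
\]
\begin{theorem}\label{thm:upper}
For every $\F$, $\mu$, $\sigma$ and $T$, if $B_T\le b$ with $1\le b\le T$, then
\[
\Vp\lesssim L\,\Lambda^3(\rho+\Lambda^2)\,b .
\]
\end{theorem}

The hypothesis concerns the single sample size $T$. The class may have infinite dimension, and $B_n$ may grow at any rate for $n>T$. In terms of averages, complexity $B_T/T\le\alpha$ with $\alpha\ge1/T$ gives regret per round $\widetilde O(L\min\{\sigma^{-1/4}\alpha,\sqrt\alpha\})$.

The exponent $1/4$ arises as follows. Consider the density $\tau_t=\frac1T\sum_{s\le t}dp_s/d\mu$ accumulated by time $t$, and fix a threshold $\theta$. The region where $\tau_t\le2\theta$ is controlled by $\mu$, at the cost of a factor $\sqrt\theta$. A point needs $\theta\sigma T$ rounds to pass from $\theta$ to $2\theta$, so the remaining points are visible well in advance. They can be collected into $1/(\theta\sigma)$ batches, each controlled by one smooth distribution, at the cost of a factor $1/\sqrt{\theta\sigma}$. The two costs agree at $\theta=\sigma^{-1/2}$.

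This argument concerns population norms, and a general class can behave very differently on the realized sample. To transfer it, we embed the contexts in a sample of size about $T/\sigma$ from $\mu$ and show that this long sample has no shattered subset much larger than $b/\eta$ at scale $\eta$. Applying the hypothesis directly to the long sample would lose a factor $1/\sigma$. We instead use a random shattered set to construct a smooth distribution of large complexity. The proof, which is nonconstructive, is in Appendix \ref{app:upper}.

\section{Relaxations and Bounds without Logarithms}\label{sec:relax}

If sample sizes other than $T$ are allowed in the bound, a much shorter argument is available. It combines random playout \cite{RSS} with the Poisson perturbation of \cite{HHSY}. Let $\bar B_\lambda=\E B_N$, where $N$ is Poisson with mean $\lambda$.

\begin{proposition}\label{prop:relax}
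For every $n>0$, an improper learner that samples from $\mu$ and calls a weighted ERM oracle twice per round has expected regret at most $L(\bar B_n+\frac{T}{\sigma n}\bar B_{\sigma n})$. Consequently,
\[
\Vi\le4L\sigma^{-1/2}B_T,\qquad
\limsup_{T\to\infty}\frac{\Vi}{\sqrt T}\le6L\sigma^{-1/4}\limsup_{T\to\infty}\frac{B_T}{\sqrt T}.
\]
\end{proposition}

Appendix \ref{app:relax} contains the proof. For general classes, the first of these bounds has twice the exponent of Theorem \ref{thm:upper}. We show next that both exponents are correct.

\section{Lower Bounds}\label{sec:lower}

Throughout this section the loss is the absolute loss.

\begin{theorem}\label{thm:lower}
For every $\sigma$, $T$ and $1\le b\le T$, there are a finite class $\F$ and a measure $\mu$ with $B_T\le b$ and $\Vi\gtrsim\rho\,b$. Moreover, for every $\sigma$ there is a single finite class of monotone disjunctions, with $\mu$ a product measure on a Boolean cube, such that for all $T\ge1/\sigma$,
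\[
B_T\lesssim\sqrt T\qquad\text{and}\qquad\Vi\gtrsim\sigma^{-1/4}\sqrt T .
\]
\end{theorem}

The construction attaches an independent event of probability $\sigma$ to each node of a binary tree of depth $h\approx\sigma^{-1/2}$. An adaptive adversary walks down the tree, conditions on the event at its current node, and collects regret $\sqrt{hT}$. A fixed smooth distribution can favor only a few of the events, and on those the class behaves like thresholds. The other events contribute $h\sqrt{\sigma T}\le\sqrt T$. There is no conflict with \cite{HRS,BDGR}, because the class has large VC dimension that no single smooth distribution exposes.

For binary classes, the oracle-efficient regret bound of \cite{HHSY} also contains the factor $\sigma^{-1/4}$. Relative to VC dimension, unlimited computation removes that factor. Theorem \ref{thm:lower} shows that relative to $B_T$ no learner can remove it.

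Our last result concerns the logarithms in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:long}
For every $\sigma$ there are a finite class $\F$, a measure $\mu$ and a horizon $T$ with $\log T\lesssim\sigma^{-1/2}\log(2/\sigma)$ such that $B_T\lesssim1$ and $\Vi\gtrsim\sigma^{-1/2}$.
\end{theorem}

Thus the first bound of Proposition \ref{prop:relax} is tight, and Theorem \ref{thm:upper} must contain a factor of order at least $\sqrt{\log T/\log\log T}$. We do not determine the optimal power of the logarithm. Both lower bounds are proved in Appendix \ref{app:lower}.

\appendix

\section{Related Work}\label{app:related}

\textbf{Smoothed Online Learning.} The sequential complexities for constrained adversaries are due to \cite{RST}. We use the coupling of \cite{HRS} in the rejection-sampling form of \cite{BDGR}, who also had the idea of restricting the class to the coupled sample. They bound the restricted class by its distribution-free dimension, which our hypothesis does not control. The lower bounds of order $\sigma^{-1/4}$ in \cite{HHSY} apply to particular algorithms or to limited running time.

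\textbf{Distributional Constraints.} Blanchard and Kpotufe \cite{BK} characterize learnability for a class together with a family of distributions. Blanchard, Shetty and Rakhlin \cite{BSR} characterize the families under which all VC classes are learnable, with rates in terms of VC dimension and a fragmentation number. Our question is the quantitative comparison with the i.i.d.\ complexity of the same class under the same family.

\textbf{Unknown Base Measures.} The works \cite{BRS,Bla,VBRS} obtain regret polynomial in $1/\sigma$ without knowledge of $\mu$. Their ``surprise lemmas'' compare $p_t$ with accumulated past densities, an idea that also underlies Lemma \ref{lem:batch}. Our comparison of a smooth sample with a ghost sample resembles the norm comparison in \cite{BRS}. In our lower bounds, $\mu$ is known.

\textbf{Adaptivity Gaps.} Lemma \ref{lem:shatter} uses correlation rounding \cite{RT}, which Blanc and Valiant \cite{BV} applied to compare adaptive and oblivious corruption of a sample. We apply it to a hard-core measure, a device used for hypergraph containers in \cite{CS}. The staged walk in Theorem \ref{thm:lower} is the argument of \cite{BPS}; the new part is the bound on $B_T$. The ordering of scales in Theorem \ref{thm:long} follows the big-decisions-first principle of \cite{RS}.

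\section{Proofs from Section \ref{sec:value}}\label{app:upper}

\subsection{Preliminaries}

We use three published results.
\begin{enumerate}
\item[(F1)] \cite[Theorem 3]{RST}, as specialized in \cite[Appendix C]{BDGR}. We have $\Vp\le2LS$, where $S$ is the supremum of
\[
\E\sup_{f\in\F}\sum_{t=1}^T\ep_t\phi_t(f(x_t))
\]
over processes in which $x_t$ is smooth given the past, $\phi_t$ is a random $1$-Lipschitz function, and $\ep_t$ is independent of the past and of $(x_t,\phi_t)$. (Along the random path, their sequential complexity has this form with $\phi_t=\ell(\cdot,y_t)/L$.)
\item[(F2)] \cite[Theorem 4.15]{LT}. Let $A\subset\mathbb R^T$, $r=\E\sup_{a\in A}|\langle\ep,a\rangle|$ and $\delta>0$. Then $A$ is covered by at most $\exp(K_0^2r^2/\delta^2)$ translates of $K_0r\mathsf B_1+\delta\mathsf B_2$. Here $K_0$ is universal and $\mathsf B_1,\mathsf B_2$ are the unit balls of $\ell_1$ and $\ell_2$.
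\item[(F3)] \cite{ABCH}. There is a universal $c_0\in(0,1]$ with the following property. Let $0<\eta\le1$, and suppose a $[-1,1]$-valued class on at most $n$ points shatters at most $d$ points at scale $c_0\eta$. Then it has an $\eta$-net in the supremum norm of log-cardinality $\lesssim(1+d)\log^2(2n/\eta)$.
\end{enumerate}

We bound $S$ after some reductions. By monotone convergence we may assume $\F$ is finite. Rounding its values to multiples of $1/T$ changes $S$ and $B_T$ by at most $1$. We then identify points on which all functions agree. Smooth distributions push forward to smooth distributions, and every smooth distribution on the quotient lifts, so we may assume $\X$ is finite.

Next, fix $f_0\in\F$ and replace $\F$ by $(\F-f_0)/4$, adjusting $\phi_t$ accordingly. This divides $S$ by $4$, and now $0\in\F$ and $B_T\le b/2$. Subtracting constants, we take $\phi_t(0)=0$. By conditioning on the adversary's private randomness, we take $p_t$ to be a function of $(x_s,\ep_s)_{s<t}$, and $\phi_t$ a function of these and $x_t$.

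Put $k=1/\sigma$ and identify $p_t$ with its density. Adjoin a null point $*$ at which all functions vanish, and let
\[
\Q=\Big\{q:\X\to[0,k]\ :\ \textstyle\int q\,d\mu\le1\Big\}.
\]
A draw from $q\in\Q$ equals $x$ with probability $q(x)\mu(x)$, and $*$ otherwise. Each $q\in\Q$ lies below a smooth density, so a sample from $q$ arises by deleting points from a smooth sample. Since $0\in\F$, independent draws from any $q\in\Q$ satisfy
\begin{equation}\label{eq:hyp}
\E\sup_{f\in\F}\Big|\sum_{t=1}^T\ep_tf(x_t)\Big|\le b .
\end{equation}
Finally, write $|u|_\eta=\min\{|u|,\eta\}$.

\subsection{Covers for One Distribution}

\begin{lemma}\label{lem:cover}
Let $q\in\Q$. Every $f\in\F$ satisfies $T\int f^2q\,d\mu\le4b^2$. Moreover, for each $\eta>0$ there is $\C\subset\F$ with $\log|\C|\lesssim b/\eta$ such that
\[
\max_{f\in\F}\min_{g\in\C}\ T\int|f-g|_\eta^2\,q\,d\mu\lesssim b\eta .
\]
\end{lemma}
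\begin{proof}
Let $x_{1:T}$ be drawn from $q$, and put $Y=\sum_tf(x_t)^2$ and $y=\E Y$. Khintchine's inequality and \eqref{eq:hyp} give $\E\sqrt Y\le\sqrt2\,b$. Also $\E Y^2\le y^2+y$. By H\"older's inequality,
\[
y^3\le(\E\sqrt Y)^2\,\E Y^2\le2b^2(y^2+y),
\]
so $y\le4b^2$. In particular, $\C=\{0\}$ works when $\eta\ge b$.

Now let $\eta<b$, and put $D(f,g)=\sum_t|f(x_t)-g(x_t)|_\eta^2$. With probability at least $3/4$, the conditional expectation in \eqref{eq:hyp} given $x_{1:T}$ is at most $4b$. On that event, (F2) with $\delta^2=b\eta$ covers $\F$ on the sample by at most $M=\exp(16K_0^2b/\eta)$ translates. Two functions in the same translate differ by $u+v$, where $\|u\|_1\le8K_0b$ and $\|v\|_2\le2\delta$. They therefore satisfy
\[
D(f,g)\le2\eta\|u\|_1+2\|v\|_2^2\le(16K_0+8)b\eta .
\]
Suppose that $\lfloor M\rfloor+1$ functions had pairwise $\E D>Ab\eta$. By Chernoff's bound, each pair has $D\le Ab\eta/2$ with probability at most $\exp(-Ab/(8\eta))$. Since $b/\eta>1$, a large enough universal $A$ makes all pairs satisfy $D>(16K_0+8)b\eta$ with probability at least $1/2$. This contradicts the pigeonhole principle. A maximal family with pairwise $\E D>Ab\eta$ is therefore the required $\C$.
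\end{proof}

\subsection{Covers for a Changing Distribution}

The next lemma is the source of the fourth root.

\begin{lemma}\label{lem:batch}
There is a deterministic procedure that reads smooth densities $p_1,\dots,p_T$ in order and issues pairs $(c_i,q_i)\in(0,\infty)\times\Q$. After reading $p_t$, it assigns each $x\in\X$ to a pair $i(t,x)$ that has already been issued. For every input sequence,
\[
\frac1T\sum_{t:\,i(t,x)=i}p_t(x)\le c_iq_i(x)\quad\text{for all }i,x,
\qquad\text{and}\qquad\sum_i\sqrt{c_i}\le12k^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\tau_t=\frac1T\sum_{s\le t}p_s$ and $\theta_j=2^j\sqrt k$ for $j\ge0$. At the start, issue the pair $(2\theta_0,1)$, and assign to it every $(t,x)$ with $\tau_t(x)\le2\theta_0$.

For each level $j$, keep a time $t'$, initially $0$. At time $t$, check whether some $x$ has $\tau_{t'}(x)\le\theta_j$ and $\tau_t(x)>2\theta_j$. If so, let $P=\{x:\tau_{t'}(x)\le\theta_j<\tau_t(x)\}$, issue
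\[
c=4\theta_j\big(\mu(P)+1/k\big),\qquad q=\frac{\one_P}{\mu(P)+1/k}\in\Q,
\]
and reset $t'=t$. After this step, each $x$ with $\tau_t(x)>2\theta_j$ lies in exactly one set $P$ issued at level $j$. Assign $(t,x)$ to the corresponding pair when $2\theta_j<\tau_t(x)\le4\theta_j$. The mass assigned to this pair at $x$ is at most $4\theta_j=cq(x)$. The same reasoning applies to the initial pair, which proves the first claim.

Each issue at level $j$ requires $(t-t')k/T>\theta_j$, so there are at most $k/\theta_j$ of them. Their sets $P$ are disjoint subsets of $\{\tau_T>\theta_j\}$, which has measure at most $1/\theta_j$. Their coefficients therefore sum to at most $8$. By Cauchy--Schwarz,
\[
\sum_i\sqrt{c_i}\le\sqrt{2\theta_0}+\sum_{j\ge0}\sqrt{8k/\theta_j}\le12k^{1/4}.\qedhere
\]
\end{proof}

A \emph{rule} is a sequence $g=(g_t)$ in which the function $g_t:\X\to[-1,1]$ is determined by $p_1,\dots,p_t$.

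\begin{lemma}\label{lem:rules}
For $0<\eta\le b$ there is a set $\G$ of rules with $\log|\G|\lesssim b/\eta$ and the following property. For every $f\in\F$ and every smooth sequence $p_{1:T}$, some $g\in\G$ satisfies
\[
\sum_{t=1}^T\int|f-g_t|_\eta^2\,p_t\,d\mu\lesssim\rho^2b\eta .
\]
For $\eta=b$ one can take $\G=\{0\}$.
\end{lemma}
\begin{proof}
Since $\frac1T\sum_tp_t\in\Q$, Lemma \ref{lem:cover} shows that the zero rule has error at most
\[
\min\{T\eta^2,\ 4b^2,\ T\eta\}\le2b\eta\min\{\sqrt T,\ T/b\}.
\]
This settles the case $\eta=b$, and also the case $\rho^4<k$.

Suppose then that $\rho^4=k$. Run the procedure of Lemma \ref{lem:batch}, and put $r=12k^{1/4}$ and $\eta_i=\eta r/\sqrt{c_i}\ge\eta$. Let $\C_i$ be a cover from Lemma \ref{lem:cover} for $(q_i,\eta_i)$, fixed and enumerated as a function of that pair. On every input sequence,
\[
\sum_i\log|\C_i|\le C\sum_i\frac{b\sqrt{c_i}}{\eta r}\le\frac{Cb}\eta .
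\]
Index the rules by the integers $0\le a<\lfloor e^{Cb/\eta}\rfloor$. When pair $i$ is issued, the rule selects the element $f_i\in\C_i$ numbered $a\bmod|\C_i|$ and replaces $a$ by $\lfloor a/|\C_i|\rfloor$. It outputs $g_t(x)=f_{i(t,x)}(x)$. On any input sequence, every selection $(f_i)\in\prod_i\C_i$ is produced by some index. Selecting the best approximations to $f$ gives error at most
\[
\sum_ic_i\,T\int|f-f_i|_{\eta_i}^2q_i\,d\mu\lesssim\sum_ic_ib\eta_i\le r^2b\eta.\qedhere
\]
\end{proof}

\subsection{Shattered Subsets of a Long Sample}

\begin{lemma}\label{lem:shatter}
Let $T\le n\le8kT\Lambda$ and $0<\eta\le b$. Let $d$ be the largest size of a set shattered at scale $\eta$ among $n$ independent draws from $\mu$. Then, for a universal $C$ and all integers $1\le j\le T$,
\[
\pp(d\ge j)\le2^{-j}\exp(C\Lambda^2b/\eta).
\]
\end{lemma}
\begin{proof}
Call a tuple over $\X\cup\{*\}$ \emph{good} if its non-null entries are distinct and form a set shattered at scale $\eta$. The empty set counts as shattered. Goodness is preserved by permuting entries and by replacing an entry with $*$. Let $h_j$ be the probability that $j$ draws from $\mu$ are good. Put
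\[
K=2en/T,\qquad\nu=K\mu+\delta_*,\qquad\Xi=\nu^{\otimes T}(\text{good})=\sum_{j=0}^T\binom TjK^jh_j .
\]
A union bound gives
\[
\pp(d\ge j)\le\binom njh_j\le2^{-j}(KT/j)^jh_j\le2^{-j}\Xi .
\]
It remains to show that $\log\Xi\lesssim\Lambda^2b/\eta$.

\emph{The predictive distributions.} Let $Y_{1:T}$ have law $\nu^{\otimes T}/\Xi$ restricted to good tuples. For $0\le t<T$, let $\pi_t$ be the law of $Y_{t+1}$ given $Y_{1:t}$. By exchangeability, $(\pi_t)$ is a martingale. The probability $\pi_t(y)$ is proportional to $\nu(y)$ times the weight of the good completions of $(Y_{1:t},y)$. That weight is largest at $y=*$, so $\pi_t(y)\le\nu(y)\pi_t(*)\le\nu(y)$. Define
\[
H_t=\E\sum_y\pi_t(y)\log\frac{\nu(y)}{\pi_t(y)}\ge0 .
\]
The chain rule gives $\log\Xi=\sum_{t<T}H_t$. The martingale property gives $H_a-H_t=\E\,\mathrm{KL}(\pi_t\|\pi_a)\ge0$ for $a\le t$.

Let $\alpha=\pi_0(\X)$, $D=T\alpha$ and $\lambda=\log(eKT)\lesssim\Lambda$. Jensen's inequality gives $H_0\le\alpha\log(eK/\alpha)$, and so $\log\Xi\le D\log(eKT/D)$. If $D<1$, this is at most $\lambda+1$ and we are done. Otherwise $H_0\le\alpha\lambda$ and $\log\Xi\le D\lambda$, so it suffices to prove $D\lesssim\Lambda b/\eta$.

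\emph{A nearly independent window.} Let $r=\lceil\max\{4\lambda,K/k\}\rceil\lesssim\Lambda$. If $T\le2r$, then $D\le T\lesssim\Lambda$. Otherwise put $w=\lfloor T/r\rfloor\ge T/(2r)$. Among $r$ disjoint windows of $w$ consecutive indices, there is one, starting at some $a$, on which $H_a-H_t\le H_0/r\le\alpha/4$. Squared Hellinger distance is at most KL divergence, and $\E\pi_t(\X)=\alpha$. By Cauchy--Schwarz, each $t$ in the window satisfies
\[
\E\sum_{x\in\X}|\pi_t(x)-\pi_a(x)|\le\sqrt{(\alpha/4)(4\alpha)}=\alpha,
\qquad\text{hence}\qquad
\E\sum_{x\in\X}\min\{\pi_t(x),\pi_a(x)\}\ge\frac\alpha2 .
\]
At each step of the window, couple $Y_{t+1}\sim\pi_t$ maximally with $Y'_{t+1}\sim\pi_a$, using fresh randomness. Given $Y_{1:a}$, the $w$ variables $Y'_{t+1}$ are i.i.d.\ from $\pi_a$. The points with $Y'_{t+1}=Y_{t+1}\ne*$ form a shattered set of expected size at least $w\alpha/2$. Therefore
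\[
\E\,\R(Y')\ge\eta w\alpha/4 .
\]

On the other hand, the restriction of $(w/T)\pi_a$ to $\X$ has density at most $K/r\le k$, so it belongs to $\Q$. A sample of size $T$ from it consists of $\mathrm{Bin}(T,w/T)$ draws from $\pi_a$, padded with nulls. This binomial is at least $w$ with probability at least $1/2$. Hence \eqref{eq:hyp} gives $\E[\R(Y')\mid Y_{1:a}]\le2b$. We conclude that $D\le2rw\alpha\le16rb/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $C_1$ be a large universal constant. If $T<C_1\Lambda^2$, the trivial bound $S\le T$ suffices. Otherwise let $J$ be the largest integer with $C_1\Lambda^22^J\le T$, and put $\eta_j=2^{-j}b$ for $0\le j\le J$. Then $J\lesssim\Lambda$, $\eta_J\ge1/T$ and $T\eta_J\lesssim\Lambda^2b$.

\emph{Coupling.} Let $m=\lceil3k\Lambda\rceil$. For each round, draw two independent blocks of $m$ pairs $(Z,U)\sim\mu\otimes\mathrm{Unif}[0,1]$. Let $\omega$ denote all the blocks. Given $p_t$, a block outputs its first $Z$ with $U\le\sigma p_t(Z)$, or $*$ if there is none. A fresh fair coin $\xi_t$ decides which block of round $t$ supplies $x_t$. The other supplies a ghost point $x'_t$. We extend the strategy arbitrarily to histories containing $*$.

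An output has law $(1-\gamma)p_t\mu+\gamma\delta_*$, where $\gamma=(1-\sigma)^m\le T^{-3}$. The quantity in (F1) lies in $[0,T]$, so this modification changes its expectation by at most $T^2\gamma\le1$. We use two properties of the construction.
\begin{enumerate}
\item[(a)] Given the whole transcript $(x_s,\ep_s)_{s\le T}$, the point $x_t'$ has law $(1-\gamma)p_t\mu+\gamma\delta_*$. This holds because the unused blocks are independent of the transcript.
\item[(b)] Given $\omega$ and $(\xi_s,\ep_s)_{s<t}$, the density $p_t$ is determined and the pair $(x_t,x_t')$ is exchangeable. Given also $\xi_t$, the sign $\ep_t$ is uniform.
\end{enumerate}

\emph{Nets.} Let $\N_j$ be a smallest $\eta_j$-net of $\F$ in the supremum norm on the $n=2mT$ points $Z$. Take $\N_j=\{0\}$ when $\eta_j\ge1$; in particular, $\N_0=\{0\}$. The nets depend only on $\omega$. Lemma \ref{lem:shatter} at scale $c_0\eta_j$ bounds the expected size of the largest shattered set by
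\[
C\Lambda^22^j+n2^{-T}\exp(C\Lambda^22^j)\lesssim\Lambda^22^j,
\]
provided $C_1$ is large. By (F3), $\E\log|\N_j|\lesssim\Lambda^4b/\eta_j$. Let $\G_j$ be the set of rules from Lemma \ref{lem:rules} at scale $\eta_j$, with $\G_0=\{0\}$.

Let $\hat f$ attain the supremum in (F1), and let $\hat g^j\in\G_j$ approximate it as in Lemma \ref{lem:rules}. Choose both as functions of the transcript. Let $\hat u_j\in\N_j$ approximate $\hat f$ on the points $Z$.

\emph{From the population to the sample.} Fix $j$, and put $e_t=|\hat f-\hat g_t^j|(x_t)$ and $e_t'=|\hat f-\hat g_t^j|(x_t')$. By (a) and Lemma \ref{lem:rules},
\begin{equation}\label{eq:ghost}
\E\sum_t|e_t'|_{\eta_j}^2\lesssim\rho^2b\eta_j .
\end{equation}
For $j\le i\le J$ and fixed $(g,u)\in\G_j\times\N_i$, let $I_t=\one\{|u-g_t|(x_t)>2\eta_i\}$, and define $I_t'$ in the same way from $x_t'$. By the exchangeability in (b), the conditional mean of $(3/2)^{I_t}(1/2)^{I_t'}$ is at most $1$. Multiplying over $t$ and summing over $(g,u)$ gives
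\[
\E\max_{g,u}\Big[\log\tfrac32\sum_tI_t-\log2\sum_tI_t'\Big]\le\log|\G_j|+\E\log|\N_i|\lesssim\Lambda^4b/\eta_i .
\]
At $(g,u)=(\hat g^j,\hat u_i)$, the event $e_t>3\eta_i$ implies $I_t=1$, and $I_t'=1$ implies $e_t'>\eta_i$. Hence
\begin{equation}\label{eq:count}
\E\,\#\{t:e_t>3\eta_i\}\lesssim\E\,\#\{t:e'_t>\eta_i\}+\Lambda^4b/\eta_i .
\end{equation}
For every $e\ge0$,
\[
|e|_{\eta_j}^2\le9\eta_J^2+36\sum_{i=j}^J\eta_i^2\one\{e>3\eta_i\},
\qquad
\sum_{i=j}^J\eta_i^2\one\{e>\eta_i\}\le\tfrac43|e|_{\eta_j}^2 .
\]
Multiply \eqref{eq:count} by $\eta_i^2$ and sum over $i$. With \eqref{eq:ghost} and $T\eta_J^2\lesssim\Lambda^2b\eta_j$, we obtain
\begin{equation}\label{eq:real}
\E\sum_t|e_t|_{\eta_j}^2\lesssim(\rho^2+\Lambda^4)b\eta_j .
\end{equation}

\emph{Chaining.} Let $v_t^j$ be the projection of $\hat g_t^j(x_t)$ onto the interval $[\hat u_j(x_t)-\eta_j,\ \hat u_j(x_t)+\eta_j]$. This interval contains $\hat f(x_t)$, so $|v_t^j-\hat f(x_t)|\le2|e_t|_{\eta_j}$. Also $v^0_t=0$. For $1\le j\le J$, put $\Delta_t^j=\phi_t(v_t^j)-\phi_t(v_t^{j-1})$. By \eqref{eq:real},
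\[
\E\sum_t(\Delta_t^j)^2\lesssim(\rho^2+\Lambda^4)b\eta_j .
\]
Given $\omega$, the sequence $\Delta^j$ belongs to a list of $M_j=|\G_j||\N_j||\G_{j-1}||\N_{j-1}|$ processes. The $t$-th term of each is determined before $\ep_t$ is drawn. For any process $\Delta$ on the list and any $s>0$, (b) shows that $\exp(s\sum_t\ep_t\Delta_t-\frac{s^2}2\sum_t\Delta_t^2)$ has conditional mean at most $1$. Summing over the list and optimizing the constant $s$ gives
\[
\E\sum_t\ep_t\Delta_t^j\le\Big(2\,\E\log M_j\cdot\E\sum_t(\Delta_t^j)^2\Big)^{1/2}\lesssim\Lambda^2(\rho+\Lambda^2)b .
\]
The remainder $\sum_t\ep_t(\phi_t(\hat f(x_t))-\phi_t(v_t^J))$ is at most $2T\eta_J\lesssim\Lambda^2b$. Summing over $j$ yields $S\lesssim\Lambda^3(\rho+\Lambda^2)b$, and (F1) completes the proof.\qed

\section{Proofs from Section \ref{sec:relax}}\label{app:relax}

\begin{proof}[Proof of Proposition \ref{prop:relax}]
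In each round, draw a fresh Poisson process $\Pi$ on $\X\times\{\pm1\}$ with intensity $n\mu\otimes\mathrm{Unif}$. Put
\[
\Psi_t(f)=L\sum_{(z,e)\in\Pi}e\,f(z)-\sum_{s<t}\ell(f(x_s),y_s),\qquad
A(s)=\sup_{f\in\F}\big[\Psi_t(f)+sLf(x_t)\big].
\]
Predict $\hat y_t=(A(1)-A(-1))/(2L)\in[-1,1]$, which takes two oracle calls. Let $\Phi_t=\E_\Pi\sup_f\Psi_t(f)$.

For any label $y_t$, let $Lg$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$ with $|g|\le1$. By convexity of $\ell$ and of $A$,
\[
\ell(\hat y_t,y_t)+\sup_f\big[\Psi_t(f)-\ell(f(x_t),y_t)\big]\le Lg\hat y_t+A(-g)\le\frac{A(1)+A(-1)}2 .
\]
Let $f_\Pi$ maximize $\Psi_t$, viewed as a function of $\Pi$. If the supremum is not attained, use near-maximizers and pass to the limit. For $e=\pm1$ we have $A(e)\le\sup_f\Psi_t(f)+Le\,f_{\Pi+\delta_{(x_t,e)}}(x_t)$. Since $\Pi$ is independent of $(x_t,y_t)$, conditionally on the past,
\[
\E\big[\ell(\hat y_t,y_t)+\Phi_{t+1}\big]-\Phi_t
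\le L\,\E\big[\ep\,f_{\Pi+\delta_{(x_t,\ep)}}(x_t)\big]
=\frac L{\sigma n}\,\E\sum_{(z,e)\in\Pi}\sigma\frac{dp_t}{d\mu}(z)\,e\,f_\Pi(z).
\]
The equality is Mecke's formula \cite[Theorem 4.1]{LP}. Keep each point of $\Pi$ independently with probability $\sigma\,dp_t/d\mu$. The kept points form a Poisson sample from $p_t$ of mean size $\sigma n$, with uniform signs. Bounding their correlation with $f_\Pi$ by the supremum over $\F$ shows that the last expectation is at most $\bar B_{\sigma n}$.

Now $\Phi_1\le L\bar B_n$, and $\Phi_{T+1}\ge-\inf_f\sum_t\ell(f(x_t),y_t)$ by Jensen's inequality. Telescoping proves the regret bound.

For the consequences, take $n=T/\sqrt\sigma$, so that the bound equals $L(\bar B_{T/\sqrt\sigma}+\sigma^{-1/2}\bar B_{T\sqrt\sigma})$. Monotonicity and subadditivity give $\bar B_\lambda\le(1+\lambda/m)B_m$ for every integer $m\ge1$. The choice $m=T$ gives the first inequality, and $m=\lceil\lambda\rceil$ gives the second.
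\end{proof}

\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

Both constructions use the following observation. Suppose the bits $z_v$ are independent under $\nu$, with means $m_v>0$, and $dp/d\nu\le\kappa$. The functions $z_v-m_v$ are orthogonal in $L^2(\nu)$ with squared norms at most $m_v$, and $\|dp/d\nu\|^2_{L^2(\nu)}\le\kappa$. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\sum_v\frac{(p(z_v=1)-m_v)^2}{m_v}\le\kappa .
\end{equation}

\subsection{Disjunctions on a Tree}

Let $\kappa\ge1$ and $h=\lfloor\sqrt\kappa\rfloor$. Take a complete binary tree with $2^h$ leaves, and give each internal node $v$ a bit $z_v$. Under $\nu$, these bits are independent with mean $1/\kappa$. For a leaf $u$, let $A(u)$ be the set of nodes at which the path to $u$ turns right. Define
\[
g_u(z)=\max_{v\in A(u)}z_v,\qquad\text{with }\max\emptyset=0 .
\]

\begin{lemma}\label{lem:tree}
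If $dp/d\nu\le\kappa$, then the class $\{g_u\}$ has expected Rademacher complexity $\lesssim\sqrt N+\sqrt\kappa$ on $N$ draws from $p$.
\end{lemma}
\begin{proof}
Put $a_v=p(z_v=1)$. Let $H_1$ consist of the $\lceil\kappa^{2/3}\rceil$ nodes with the largest $a_v$, or of all nodes if there are fewer. Let $Y=\sum_{v\in H_1}z_v$. Since $Y\le2+\binom Y3$,
\[
\sum_{v\in H_1}a_v=\E_pY\le2+\kappa\binom{|H_1|}3\kappa^{-3}\le4 .
\]
Thus $a_v\le4\kappa^{-2/3}$ outside $H_1$. Let $H_2=H_1\cup\{v:a_v>2/\kappa\}$. By \eqref{eq:bessel}, $|H_2|\le3\kappa^2$. Write $g_u^j=\max_{v\in A(u)\cap H_j}z_v$, and decompose
\[
g_u=g_u^1+(g_u^2-g_u^1)+(g_u-g_u^2).
\]
All three parts are $\{0,1\}$-valued, and we bound their complexities separately.

For the first part, order the leaves from left to right. The leaves $u$ with $v\in A(u)$ form an interval, so $\sum_u|g^1_{u+1}-g^1_u|\le2Y$ pointwise. The empirical $L^2$ covering number of $\{g_u^1\}$ at radius $\delta$ is therefore at most $1+2\bar Y/\delta^2$, where $\bar Y$ is the sample mean of $Y$. Dudley's bound and Jensen's inequality give complexity
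\[
\lesssim\sqrt N\int_0^1\sqrt{\log(1+8/\delta^2)}\,d\delta\lesssim\sqrt N .
\]

For the other parts we use Bernstein's maximal inequality: $M$ indicator functions with means at most $a$ have expected complexity $\lesssim\sqrt{Na\log M}+\log M$. A nonempty set $A(u)\cap H_2$ is determined by its deepest element. So the second part has $M\le1+3\kappa^2$ and $a\le4h\kappa^{-2/3}\le4\kappa^{-1/6}$. The third has $M\le2^h$ and $a\le2h/\kappa$. In both cases the bound is $\lesssim\sqrt N+\sqrt\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix an integer $1\le d\le T$ and let $\kappa=\min\{1/\sigma,T/d\}$. The domain consists of pairs $(i,z)$ with $i\in\{1,\dots,d\}$, together with a null point $*$. Set
\[
\mu=\sigma\kappa\,(\mathrm{Unif}\otimes\nu)+(1-\sigma\kappa)\delta_* .
\]
For each tuple of leaves $(u_1,\dots,u_d)$, the class contains the function $(i,z)\mapsto g_{u_i}(z)$, which vanishes at $*$. We show that
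\begin{equation}\label{eq:pair}
B_T\lesssim\sqrt{dT}\qquad\text{and}\qquad\Vi\gtrsim\sqrt{hdT}.
\end{equation}

\emph{The i.i.d.\ complexity.} The Rademacher complexity is a sum over the $d$ blocks. Suppose a smooth distribution gives mass $w_i$ to block $i$, and let $w_i'=\max\{w_i,1/d\}$. Its restriction to the block is at most $\kappa\nu/d$. It is therefore at most $w_i'p$ for some probability measure $p\le\kappa\nu$. Applying Lemma \ref{lem:tree} with $N\sim\mathrm{Bin}(T,w_i')$, the block contributes
\[
\lesssim\sqrt{Tw_i'}+\sqrt\kappa\le2\sqrt{Tw_i'} .
\]
Since $\sum_iw_i'\le2$, Cauchy--Schwarz gives $B_T\lesssim\sqrt{dT}$.

\emph{The adversary.} Play $h$ stages of $n=\lfloor T/h\rfloor\ge d$ rounds each, and sample from $\mu$ in any leftover rounds. Each block $i$ has a current node $v_i$, initially the root. In each round of a stage, draw $i$ uniformly and then $z\sim\nu(\cdot\mid z_{v_i}=1)$. This distribution has density at most $1/\sigma$. At the end of the stage, let $W$ be the sum of the signs in block $i$ during that stage. Move $v_i$ right if $W>0$ and left otherwise. Use the final leaves as the comparator in \eqref{eq:labels}.

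Condition on all block indices and signs, which determine the leaves, and consider one block and one stage. If $W>0$, the comparator equals $1$ at all of its points. Otherwise the comparator has the same conditional mean at each of them, and that mean is at most $(h-1)/\kappa\le1/4$. The expected contribution is thus at least
\[
\E W^+-\tfrac14\E W^-=\tfrac38\E|W| .
\]
We have $\E W^2=n/d\ge1$ and $\E W^4\le4(n/d)^2$, so H\"older's inequality gives $\E|W|\ge\frac12\sqrt{n/d}$. Leftover rounds contribute zero in expectation. Summing over blocks and stages gives $\Vi\gtrsim hd\sqrt{n/d}\gtrsim\sqrt{hdT}$, which proves \eqref{eq:pair}.

When $d=1$ and $T\ge1/\sigma$, we have $\kappa=1/\sigma$ and $\mu=\nu$, independently of $T$. This is the second statement of the theorem. For the first, take $d=\max\{1,\lfloor b^2/T\rfloor\}$, so that $\kappa\ge\rho^4$ and $b\le\sqrt{2dT}$. Multiply the class by $cb/\sqrt{dT}$, where $c$ is a small universal constant. Both $B_T$ and the right side of \eqref{eq:labels} scale linearly. Hence $B_T\le b$ and $\Vi\gtrsim b\sqrt h\gtrsim\rho b$.\qed

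\subsection{Proof of Theorem \ref{thm:long}}

Put
\[
k=1/\sigma,\quad h=\lfloor\sqrt k\rfloor,\quad N_i=(2h)^{3i},\quad T=hN_h,\quad M=\lceil kT\rceil^5 .
\]
Then $T\ge8$ and $\log(M+1)\lesssim h\log(2h)$, which also gives the stated bound on $\log T$.

For $1\le i\le h$, a node at level $i$ is a tuple $(S_1,\dots,S_{i-1})$ of sets of colors $S_j\subset\{1,\dots,M\}$ with $|S_j|\le N_j$. A point $x=(z,c)$ consists of one bit $z_v$ per node and a color $c$. Under $\mu$ these are all independent, the color is uniform, and bits at level $i$ have mean $m_i=\sigma N_i/N_h$. For each tuple $(S_1,\dots,S_h)$, with prefixes $v_i=(S_1,\dots,S_{i-1})$, the class contains
\[
f(z,c)=\sum_{i=1}^h\frac{z_{v_i}\one\{c\in S_i\}}{N_i}\in[0,1].
\]

\emph{The adversary.} Stage $i$ lasts $N_h$ rounds. It samples from $\mu$ with the mean of the bit $z_{v_i}$ raised to $N_i/N_h$, which is a smooth distribution. Let $W_i$ count the rounds of the stage in which $z_{v_i}=1$ and $\ep_t=1$. Let $S_i$ be the set of colors seen in the first $\min\{W_i,N_i\}$ of those rounds. This determines $v_{i+1}$.

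The variable $W_i$ is binomial with mean $N_i/2$. Since $\min\{W,N\}\ge W-W^2/(4N)$, we get $\E\min\{W_i,N_i\}\ge N_i/4$. With probability at least $1-T^2/M$, all $T$ colors are distinct. In that case the function indexed by $(S_1,\dots,S_h)$ satisfies
\[
\sum_t\ep_tf(x_t)=\sum_i\frac{\min\{W_i,N_i\}}{N_i}.
\]
The expectation in \eqref{eq:labels} is therefore at least $h/4-2T^3/M\ge h/5$, and $\Vi\gtrsim\sigma^{-1/2}$.

\emph{The i.i.d.\ complexity.} Fix a smooth $p$. Call a node $v$ at level $i$ \emph{heavy} if $p(z_v=1)>2m_i$, and \emph{light} otherwise. Since $m_i\ge\sigma/T$, \eqref{eq:bessel} shows that there are at most $k^2T$ heavy nodes. Together their tuples list at most $k^2T^2$ colors, and each color has $p$-probability at most $k/M$. So with probability at least
\[
1-\frac{k^3T^3+kT^2}M\ge1-\frac2{T^2},
\]
the $T$ sampled colors are distinct and none of them is listed by a heavy node.

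Work on this event, and consider any $f\in\F$. If its path contains a heavy node, let $v_i$ be the deepest one. The terms of $f$ before the $i$-th vanish on the sample, because $v_i$ lists their colors. The $i$-th term sums to at most $1$ over the sample, because the colors are distinct. All later nodes are light. Whether or not the path contains a heavy node, it follows that
\[
\R(x_{1:T})\le\sup_{f}\sum_tf(x_t)\le1+\sum_{j=1}^h\frac1{N_j}\max_{v\text{ light at level }j}\ \sum_tz_{t,v},
\]
where an empty maximum is $0$.

Each inner sum is binomial with mean at most $2Tm_j\le2N_j/h$. The logarithm of the number of nodes at level $j$ is at most
\[
\sum_{i<j}N_i\log(M+1)\le\frac{2N_j\log(M+1)}{(2h)^3}\lesssim\frac{N_j}h .
\]
By the exponential moment bound, the maximum of $n$ binomials with means at most $a$ has expectation at most $(e-1)a+\log n$. Each level therefore contributes $\lesssim1/h$ in expectation. The exceptional event contributes at most $2/T$. Hence $B_T\lesssim1$.\qed

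\end{document}
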